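# Sharp Sample-Size Thresholds for Nonparametric Detection of Equilibrium Play Among Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-agent Afriat test decides whether the responses of $n$ agents to $T$ price probes are consistent with equilibrium play in a concave potential game. This paper determines how many observations the test needs to reject agents who do not interact and who divide their budgets at random among $m$ goods. For independent random probes, the acceptance probability falls from one to zero at $T=Cn^{(m+3)/2}$, and we compute the constant $C$. For the best probes chosen in advance, the transition is at $T=n$ for every number of goods, and adaptive probing gains at most a constant factor. If expenditures carry independent noise, exponentially many observations are needed. The proofs reduce the test to a family of random zero-sum games, one for each observation.

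## I. Introduction

Passing a revealed preference test is informative only if unstructured behavior would have failed it. This matters especially in games, where each additional player gives the analyst more freedom to explain the data.

Namvar Gharehshiran, Hoiles and Krishnamurthy [1] use the inequalities of Deb [2] to detect equilibrium play in concave potential games. They find that ten zones of the Ontario power grid fail the single-agent test but jointly pass the game test over 79 days. They also tune probes by a stochastic gradient algorithm in order to separate strategic agents from agents who act at random. Both applications raise the same question: *for how many observations can a concave potential game explain $n$ random agents, and how far can the choice of probes reduce this number?*

### A. Main Ideas and Organization

Sec. II introduces the model and relates the test to zero-sum games. The results hold for fixed $m\ge2$ as $n\to\infty$.

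*1) Random probes:* Sec. III gives a sharp threshold of order $n^{(m+3)/2}$. Its constant is explicit. It depends only on the mean and covariance of the budget shares and on the supremum of the density of log-prices.

*2) Designed probes:* Sec. IV shows that no design fixed in advance rejects with $(1-\varepsilon)n$ probes, while an explicit design rejects with $(1+\varepsilon)n$. It also treats adaptive probes and noisy expenditures.

Sec. V applies the results to the examples of [1]. The main proofs are in the appendices.

### B. Literature

*Power of revealed preference tests.* Deb [2] extended the inequalities of Afriat [3] and Varian [4] to concave potential games and showed that this model is refutable. Becker [5] observed that random consumers have well-behaved mean demand, and Bronars [6] made them the standard benchmark for power; see also [7]. Finite-sample guarantees for one consumer with Lipschitz demand are given in [8].

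The closest work is that of Crawford and Tian [9]. They prove that, for one consumer and fixed $T$, the power against uniformly random choice vanishes exponentially in the number of goods. Their linear programming proof shows that all Afriat coefficients stay close to their means. In our regime the relevant coefficients fluctuate at least as much as their means, and the multipliers must be fitted to the noise. We know of no earlier result that locates the threshold of the multi-agent test as a function of $n$, even in order of magnitude.

*Random games and perceptrons.* Cover [11] computed the probability that a matrix game with independent symmetric entries has positive value. The value itself is studied in [12], [13]. We need a criterion for unequal column means and asymmetric entries, with failure probability smaller than every power of $n$. It is a variant of Gardner's capacity formula [14]. We derive it with established methods: Gaussian min-max comparison [15], [16], Lindeberg replacement [17], [18], and the small-ball method [19].

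## II. Nash Rationality of Random Agents

A prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, $s_\pm=\max(\pm s,0)$, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. Exponentials, logarithms and inequalities act on vectors coordinatewise. The variable $g$ is standard normal. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$.

### A. Decision Test and Agent Model

A dataset consists of strictly positive probes $p_t\in\mathbb R^m$ and actions $x_t^i\in\mathbb R^m$, for $t\le T$ and $i\le n$.

**Definition II.1** ([2], [1]). The dataset *passes* if there are numbers $v_t$ and $\lambda_t^i>0$ such that
$$v_\tau-v_t\le\sum_{i=1}^n\lambda_t^i\,p_t'(x_\tau^i-x_t^i)\qquad\text{for all }t,\tau.\tag{1}$$
Otherwise it *fails*.

This is the decision test for Nash rationality in [1]. If the recorded data pass, the statistical test in [1] has test statistic zero and accepts as well.

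**Definition II.2.** *Random agents* have fixed budgets $I^i>0$ and choose
$$x_t^i(j)=I^iw_t^i(j)/p_t(j),\qquad j=1,\dots,m.$$
The share vectors $w_t^i\in\Delta_m$ are i.i.d. from a fixed law with mean $\bar w$ and covariance $\Sigma$ of rank $m-1$.

The uniform law on $\Delta_m$ gives the Becker–Bronars benchmark. The rank condition implies $\bar w>0$ and $\ker\Sigma=\mathbb R\mathbf 1$. We write $u_t=\log p_t$ and call $\bar w'u_t$ the *price index*.

### B. Reduction to Zero-Sum Games

Define $a_{t\tau}\in\mathbb R^n$ by $a^i_{t\tau}=p_t'(x^i_\tau-x^i_t)/I^i$, taking $I^i=1$ for a general dataset. The factors $I^i$ can be absorbed into the multipliers in (1). For random agents,
$$a^i_{t\tau}=(w^i_\tau)'e^{u_t-u_\tau}-1.\tag{2}$$
For a set $S$ of observations, put
$$\operatorname{val}(t,S)=\max_{\lambda\in\Delta_n}\min_{\tau\in S}\lambda'a_{t\tau}.$$
The next lemma adapts the usual inductive construction of Afriat numbers [4].

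**Lemma II.1.**

(a) Suppose the observations are partitioned into blocks $B_1,\dots,B_J$, with $a_{t\tau}=0$ within each block. If $\operatorname{val}(t,B_{j+1}\cup\dots\cup B_J)>0$ for all $j<J$ and $t\in B_j$, the dataset passes.

(b) If a nonempty set $S$ satisfies $\operatorname{val}(t,S)<0$ for all $t\in S$, the dataset fails.

*Proof.* (a) By continuity, there are strictly positive vectors $\lambda_t$ with $\lambda_t'a_{t\tau}>0$ for all $\tau$ in later blocks. Set $v=0$ on $B_J$ and work backwards. Give $B_j$ a common value so small that $v_t-v_\tau\le\lambda_\tau'a_{\tau t}$ for all $t\in B_j$ and all later $\tau$. Then scale up each $\lambda_t$, $t\in B_j$, until $v_\tau-v_t\le\lambda_t'a_{t\tau}$ for all later $\tau$.

(b) Given a solution of (1), let $t$ minimize $v$ on $S$. Then $\lambda_t'a_{t\tau}\ge0$ for all $\tau\in S$, a contradiction. ∎

## III. Detection With Random Probes

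### A. The Sharp Threshold

For $d\in\mathbb R^m$, define
$$h(d)=\bar w'd,\qquad z(d)=d-h(d)\mathbf 1,\qquad q(d)=\tfrac12\sum_j\bar w_jz_j(d)^2,\qquad \sigma(d)=\sqrt{d'\Sigma d}.$$
The agents enter the threshold through the finite positive volume
$$\Omega=\operatorname{vol}\{d\in\mathbb R^m:\ 0\le h(d)\le\sigma(d)-q(d)\}.$$
Let $\psi_0(\theta)=\mathbb P(g+\theta>0)$ and $\psi_j(\theta)=\mathbb E(g+\theta)_+^j$ for $j=1,2$. Put $\nu=(m+3)/2$, and let $\theta_*$ solve
$$\psi_2(\theta_*)=\nu\,\psi_0(\theta_*).\tag{3}$$
The ratio $\psi_2/\psi_0$ is the second moment of the density proportional to $e^{\theta s-s^2/2}$ on $s>0$. It is strictly increasing, equals 1 at $\theta=0$, and is unbounded. Hence $\theta_*$ exists and is unique. Finally, set
$$\alpha_c=\frac{\psi_0(\theta_*)}{\Omega\;\mathbb E g_+^{m+1}}\left(\frac{\psi_1(\theta_*)^2}{\psi_2(\theta_*)}\right)^{(m+1)/2}.\tag{4}$$

**Theorem III.1.** Consider $n$ random agents. Let the $u_t$ be i.i.d. and independent of the shares, with a bounded, lower semicontinuous density $f$ on $\mathbb R^m$. Define
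$$\boxed{\,T_c=\frac{\alpha_c}{\sup f}\;n^{(m+3)/2}\,}.$$
For every fixed $\varepsilon\in(0,1)$:

(i) If $T\le(1-\varepsilon)T_c$, the dataset passes w.o.p.

(ii) If $T\ge(1+\varepsilon)T_c$, the dataset fails w.o.p.

*Proof.* See Appendix B. ∎

### B. Discussion and Intuition

*a) The exponent:* Two probes compete only if their relative prices differ by $O(n^{-1/2})$ and their price indices by $O(n^{-1})$. Otherwise mean demand settles the comparison. Such a cell has volume of order $n^{-(m+1)/2}$. An observation has $n$ multipliers, so it can accommodate a number of competitors of order $n$. This suggests the balance $Tn^{-(m+1)/2}\asymp n$.

*b) The constant:* Below $T_c$, the potential can rank the observations by real income. Just above $T_c$, every ranking fails. The obstruction is the set of probes inside a shallow paraboloid, placed where $f$ is nearly maximal. None of these observations can be ranked lowest among them.

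*c) The noise level:* Replacing $\Sigma$ by $s^2\Sigma$ multiplies $T_c$ by $s^{-(m+1)}$.

## IV. Detection With Designed Probes

### A. Optimal Probes

**Theorem IV.1.** Consider $n$ random agents and fix $\varepsilon\in(0,1)$.

(i) If $T\le(1-\varepsilon)n$, the dataset passes w.o.p., uniformly over all deterministic probes.

(ii) Let $T\ge(1+\varepsilon)n$. Choose distinct deterministic probes with a common price index and with $\max_{t,\tau}\|u_t-u_\tau\|=o(n^{-1/2})$. Then the dataset fails w.o.p.

(iii) There is $c>0$, depending only on the share law, such that for $T\le cn$ the following holds w.o.p.: the realized shares produce a passing dataset for *every* probe sequence.

*Proof.* See Appendix C. ∎

Small compensated price changes are therefore asymptotically optimal among designs fixed in advance. Their value for a single consumer has been noted before; see [10] and the simulations in [9]. Part (iii) covers all adaptive rules, including rules that know the shares beforehand.

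### B. Noisy Expenditures

The polynomial thresholds depend on the budgets being fixed. If expenditures fluctuate independently, the multipliers can favor the agents who happened to spend little.

**Proposition IV.1.** Let the probes be deterministic. Let the $x_t^i$ be independent, with a law depending only on $t$ and with mean $\bar x_t$. Suppose the observations can be ordered so that $p_t'(\bar x_\tau-\bar x_t)\ge0$ for $\tau>t$. Suppose also that, for some $D_t>0$ and $\kappa>0$,
$$|p_t'(x^i_\tau-x^i_t)|\le D_t,\qquad \mathbb E|p_t'(x_t^i-\bar x_t)|\ge\kappa D_t\qquad\text{for all }t,\tau,i.$$
Then the dataset fails with probability at most $T^2e^{-\kappa^2n/8}$.

*Proof.* Let $\lambda_t^i$ be the indicator of $p_t'x_t^i<p_t'\bar x_t$. For $\tau>t$, the variables $\lambda_t^ip_t'(x_\tau^i-x_t^i)$ are independent over $i$. They lie in $[-D_t,D_t]$ and have mean at least $\kappa D_t/2$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-\kappa^2n/8}$. Take a union bound and apply Lemma II.1(a). ∎

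For example, take random agents with equal budgets and probes in a fixed compact subset of the open orthant. Add bounded i.i.d. nondegenerate measurement errors to all coordinates. The hypotheses then hold in the order of decreasing price index, so rejection requires exponentially many observations.

## V. Examples

### A. Uniform Shares With Two Goods

For uniform shares and $m=2$, we have $\sigma=\|z\|/\sqrt6$, $q=\|z\|^2/4$ and $\Omega=8/(9\sqrt3)$. Equations (3) and (4) give $\theta_*\approx1.106$ and $\alpha_c\approx1.07$.

Let the probes be uniform on $(1,5)^2$, as in the online network example of [1]. Then $\sup f=25/16$ and $T_c\approx0.69\,n^{5/2}$. At $n=100$, the leading terms are about 69,000 random probes and 100 designed probes.

### B. Normal Agents and the Energy Market

The "normal agents" simulated in [1] have no fixed budget. They draw actions uniformly from a box, regardless of the probe. Proposition IV.1 applies with $\kappa=1/(4m)$, so every deterministic design needs exponentially many observations.

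Exponentially many also suffice. Alternate between two nonproportional probes. On each disjoint pair $t,\tau$ of consecutive observations, each agent independently has $a^i_{t\tau}<0$ and $a^i_{\tau t}<0$ with a fixed probability $\rho>0$. By Lemma II.1(b), the failure probability tends to one when $T\rho^n\to\infty$.

The Ontario data have $n=10$, $m=2$ and $T=79$, whereas $n^{5/2}\approx316$. Our results are asymptotic and the zones need not follow Definition II.2, so this comparison does not settle that case. It does suggest checking such a pass against a random benchmark before reading it as evidence of interaction.

## VI. Summary

A concave potential game explains $n$ random agents for $(1+o(1))\alpha_cn^{(m+3)/2}/\sup f$ random probes, and for $(1+o(1))n$ optimal probes fixed in advance. For adaptive probes the order is still $n$, but we have not determined the constant.

## Appendix A. The Sign of a Random Game

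All matrices and vectors here depend on $n$. Call a random matrix $G$ with $N$ columns $G_\tau$, together with deterministic offsets $b\in\mathbb R^N$, *admissible* if the following hold for a constant $M\ge1$:

- The entries of $G$ are independent, with mean 0, variance 1 and absolute value at most $M$.
- The offsets satisfy $b_\tau\ge-M$ and $\sum_\tau e^{-b_\tau}\le Mn$.

Define
$$L_n(r)=\frac1n\sum_\tau\mathbb E(rg-b_\tau)_+^2,\qquad P_n(r)=\frac1n\sum_\tau\mathbb P(rg>b_\tau).$$
The lemmas below concern arbitrary sequences. By selecting a nearly worst case for each $n$, their conclusions hold uniformly over any family for which the hypotheses hold uniformly.

We use the **convex Gaussian min-max theorem** [16]. Let $D,\Pi$ be compact convex sets and $\Psi$ a continuous convex-concave function. Let $\tilde G,\mathbf g,\tilde{\mathbf g}$ have independent standard normal entries. Then, for all $s$,
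$$\mathbb P\Big(\min_{\lambda\in D}\max_{\pi\in\Pi}\,[\lambda'\tilde G\pi+\Psi]>s\Big)\le2\,\mathbb P\Big(\min_{\lambda\in D}\max_{\pi\in\Pi}\,[\|\lambda\|\tilde{\mathbf g}'\pi-\|\pi\|\mathbf g'\lambda+\Psi]\ge s\Big).\tag{5}$$

**Lemma A.1.** Let $(G,b)$ be admissible, where $G$ has $k$ rows and $n/M\le k\le Mn$. Fix $r,\omega>0$. Let $D\subset[0,M]^k$ be compact and convex, with $\|\lambda\|\le r\sqrt n$ on $D$. Suppose
$$\mathbb P\Big(\max_{\lambda\in D}\mathbf g'\lambda\ge\omega n\Big)\to1,\qquad\limsup L_n(r)<\omega^2.$$
Then, for each fixed $\eta>0$, w.o.p. some $\lambda$ within sup-norm distance $\eta$ of $D$ satisfies $G'\lambda/\sqrt n+b>0$.

*Proof.* Put $\beta_\tau=1+|b_\tau|$, and define the nonincreasing function $\chi(s)=(1+|s|)^3\,\mathbf 1\{s<0\}$. If $\mathbb Ee^{yX}\le e^{Cy^2}$ for all $y$, the Gaussian tail bound gives, for every $j\geq1$,
$$\beta_\tau\|\chi(X+s)\|_{L^j}\le C_je^{-b_\tau}\qquad\text{whenever }s\ge b_\tau-\beta_\tau/2.\tag{6}$$
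This applies to $X=G_\tau'\lambda/\sqrt n$ for any fixed $\lambda$ with bounded coordinates. It still applies if entries of $G_\tau$ are shrunk or replaced by standard normals.

By (6), replacing $b_\tau$ by $c_\tau=b_\tau-3\delta\beta_\tau$ changes $L_n(r)$ by $O(\delta)$. Fix $\delta\in(0,1/6)$ so that
$$\limsup\frac1n\sum_\tau\mathbb E(rg-c_\tau)_+^2<\omega^2.\tag{7}$$
A constant $0<\epsilon\le\min(\delta,\eta/2)$ will be chosen last. Constants denoted $C$ do not depend on it.

*Step 1: Gaussian entries.* Apply (5) to $-\tilde G$, with $\Pi=\{\pi\ge0:\|\pi\|\le1\}$ and $\Psi=-\sqrt n\,c'\pi$. On the right side, choose $\lambda$ to maximize $\mathbf g'\lambda$, and put $\rho=\|\lambda\|/\sqrt n\le r$. The bracket is at most
$$\|\pi\|\big(\sqrt n\,\|(\rho\tilde{\mathbf g}-c)_+\|-\mathbf g'\lambda\big).$$
The function $\rho\mapsto\mathbb E(\rho g-c_\tau)_+^2$ is nondecreasing, and $\rho$ is independent of $\tilde{\mathbf g}$. By (6), (7) and Chebyshev's inequality, the right-hand min-max is zero with probability tending to one. Let $s\downarrow0$ in (5). With probability tending to one, some $\lambda\in D$ then satisfies
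$$\tilde G'\lambda/\sqrt n+c\ge0.\tag{8}$$

Let $\mathcal N$ consist of the points of $(\epsilon\mathbb Z)^k$ within sup-norm distance $\epsilon$ of $D$. Define
$$\ell(s)=\frac{s_-^4}{1+s_-^2},\qquad s_\tau=\frac{G_\tau'\lambda}{\sqrt n}+b_\tau-2\delta\beta_\tau,\qquad H(\lambda,G)=\sum_\tau\ell(s_\tau).$$
The function $\ell$ is nonincreasing and $C^3$, with bounded second and third derivatives.

When (8) has a solution $\lambda$, round its coordinates independently and without bias to adjacent grid points. This gives $\hat\lambda\in\mathcal N$. Put $X_\tau=\tilde G_\tau'(\hat\lambda-\lambda)/\sqrt n$, and put $X_\tau=0$ if (8) has no solution. Hoeffding's lemma gives
$$\mathbb Ee^{\pm X_\tau/\epsilon}\le\mathbb Ee^{\|\tilde G_\tau\|^2/(8n)}\le C.$$
The loss of column $\tau$ at $\hat\lambda$ is at most $(|X_\tau|-\delta\beta_\tau)_+^2$. The mean of this bound is at most $C\epsilon^2e^{-\delta\beta_\tau/\epsilon}\le C\epsilon^2e^{-b_\tau}$.

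For any fixed point of $\mathcal N$, (6) gives $\|H\|_{L^2}\le Cn$. The event that (8) has no solution therefore contributes $o(n)$, and
$$\mathbb E\min_{\mathcal N}H(\cdot,\tilde G)\le C\epsilon^2n+o(n).\tag{9}$$

*Step 2: General entries.* Choose a constant $\gamma$ with $\gamma^{-1}\log|\mathcal N|\le\epsilon^2n$, and set
$$F(G)=-\gamma^{-1}\log\sum_{\lambda\in\mathcal N}e^{-\gamma H(\lambda,G)}.$$
Then $0\le\min_{\mathcal N}H-F\le\epsilon^2n$. Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with weights proportional to $e^{-\gamma H}$. Define $F_\tau$ and $\langle\cdot\rangle_\tau$ in the same way with column $\tau$ omitted.

Let $\partial$ denote differentiation in the entry $(i,\tau)$. Then
$$\partial^3F=\langle\partial^3H\rangle-3\gamma\big(\langle\partial H\,\partial^2H\rangle-\langle\partial H\rangle\langle\partial^2H\rangle\big)+\gamma^2\big\langle(\partial H-\langle\partial H\rangle)^3\big\rangle,$$
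and hence
$$|\partial^3F|\le C_\gamma n^{-3/2}\langle\chi(s_\tau)\rangle\le C_\gamma n^{-3/2}\langle\chi(s_\tau)\rangle_\tau.$$
The second bound is Chebyshev's association inequality, since $\chi$ is nonincreasing and $e^{-\gamma\ell}$ is nondecreasing.

Replace the entries of $G$ by those of $\tilde G$ one at a time, expanding $F$ to second order about zero in that entry. The first two moments match. The weights in $\langle\cdot\rangle_\tau$ are independent of column $\tau$. So Cauchy–Schwarz and (6) bound the expected integral remainder by $C_\gamma n^{-3/2}e^{-b_\tau}$. Summing over all entries gives
$$|\mathbb EF(G)-\mathbb EF(\tilde G)|=O(\sqrt n).$$

Jensen's inequality gives $0\le F-F_\tau\le\langle\ell(s_\tau)\rangle_\tau$. By (6), the Doob martingale of $F$ that reveals the columns in order has increments of $L^j$ norm at most $C_je^{-b_\tau}$. Burkholder's inequality yields $\|F-\mathbb EF\|_{L^j}=O(\sqrt n)$ for every $j\geq2$. Combining these estimates with (9), w.o.p. some $\lambda\in\mathcal N$ has $H(\lambda,G)\le C\epsilon^2n$.

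For this $\lambda$, put $e_\tau=(s_\tau+\delta\beta_\tau)_-$. If $e_\tau>0$, then $s_\tau\le-\max(\delta,e_\tau)$, so $\ell(s_\tau)\ge\delta^2e_\tau^2/2$. Therefore
$$\|e\|\le C\epsilon\sqrt n.\tag{10}$$

*Step 3: Removing the error.* We claim that there are $c_0,K>0$, depending only on $M$, such that w.o.p.
$$\frac1k\|G\pi\|_1+\frac K{\sqrt n}\beta'\pi\ge c_0\|\pi\|\qquad\text{for all }\pi\ge0.\tag{11}$$
Let $\phi(s)=\min(|s|,1)$. For a unit vector $\pi$, the variable $(G\pi)_i$ has variance 1 and fourth moment at most $3+M^2$. By the Paley–Zygmund inequality, $\mathbb E\phi((G\pi)_i)\ge3c_0$ for some $c_0>0$.

It suffices to consider unit vectors $\pi\ge0$ with $K\beta'\pi\le c_0\sqrt n$, and we may assume that some exist. Let $Z$ be the supremum over these vectors of
$$\frac1k\sum_i\big[\mathbb E\phi((G\pi)_i)-\phi((G\pi)_i)\big].$$
Symmetrization and contraction give $\mathbb EZ\le2k^{-1/2}\,\mathbb E\sup\zeta'\pi$. Here $\zeta$ is $k^{-1/2}$ times a randomly signed sum of the rows of $G$, so its coordinates are uniformly sub-Gaussian. For $K\ge1$,
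$$\zeta'\pi\le c_0\sqrt{n/K}+\|(\zeta-\sqrt K\beta)_+\|,\qquad\mathbb E\|(\zeta-\sqrt K\beta)_+\|^2\le C\sum_\tau e^{-\sqrt K\beta_\tau}\le Ce^{-\sqrt K}n.$$
Thus $\mathbb EZ\le c_0$ for large $K$. The bounded differences inequality, applied to the rows, gives $Z\le2c_0$ w.o.p. This proves (11).

Now choose $\epsilon$ small. By (10) and (11), every $\pi\in\Delta_N$ satisfies
$$\frac{\eta}{2\sqrt n}\|G\pi\|_1+\delta\beta'\pi\ \ge\ c_0\min\Big(\frac\eta{2M},\frac\delta K\Big)\sqrt n\,\|\pi\|\ >\ e'\pi.$$
By the minimax theorem, some $\xi\in[-\eta/2,\eta/2]^k$ satisfies $G'\xi/\sqrt n+\delta\beta>e$. The vector $\lambda+\xi$ has the required properties. ∎

Write $r_\theta=\sqrt{\psi_2(\theta)}/\psi_1(\theta)$ and $\omega_\theta=\psi_0(\theta)/\psi_1(\theta)$.

**Lemma A.2.** Let $(G,b)$ be admissible with $n$ rows. Put $A_{i\tau}=G_{i\tau}+b_\tau/\sqrt n$ and $\operatorname{val}A=\max_{\lambda\in\Delta_n}\min_\tau(A'\lambda)_\tau$.

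(a) If $b\ge0$ and $\limsup L_n(r_\theta)<\omega_\theta^2$ for some $\theta$, then $\operatorname{val}A>0$ w.o.p.

(b) Suppose $N=O(n)$ and the offsets are uniformly bounded. Suppose that $L_n(r)\to L$ and $P_n(r)\to P$ for some $r>0$, with
$$\mathbb E\big(\sqrt L\,g+r^2P-L\big)_+^2<r^2P^2.\tag{12}$$
Then $\operatorname{val}A<0$ w.o.p.

*Proof.* (a) We have $dL_n/dr=2rP_n(r)\le2rMe^{r^2/2}$. So we can fix $r>r_\theta$ and $0<\omega<\omega_\theta$ with $\limsup L_n(r)<\omega^2$.

The variable $\Lambda=(g+\theta)_+/\psi_1(\theta)$ satisfies $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2=r_\theta^2$ and $\mathbb Eg\Lambda=\omega_\theta$. Choose $\eta$ small and then enlarge $M$, so that $\hat\Lambda=\min(\Lambda+2\eta,M)$ satisfies
$$\mathbb E\hat\Lambda>1+\eta,\qquad\mathbb E\hat\Lambda^2<r^2,\qquad\mathbb Eg\hat\Lambda>\omega.$$
By the law of large numbers for the vector $(\hat\Lambda(\mathbf g_i))_i$, Lemma A.1 applies to
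$$D=\{\lambda\in[\eta,M]^n:\ \mathbf 1'\lambda\ge(1+\eta)n,\ \|\lambda\|\le r\sqrt n\}.$$
It gives $\lambda\ge0$ with $\mathbf 1'\lambda\ge n$ and $A'\lambda/\sqrt n\ge G'\lambda/\sqrt n+b>0$.

(b) Condition (12) forces $P>0$, so $N$ is of order $n$. Put $y_\tau=(r\mathbf g_\tau-b_\tau)_+$. Gaussian integration by parts, the identity $b_\tau y_\tau=r\mathbf g_\tau y_\tau-y_\tau^2$, and Chebyshev's inequality give, in probability,
$$\|y\|^2/n\to L,\qquad\mathbf g'y/n\to rP,\qquad b'y/n\to r^2P-L.$$
Fix $\rho>\sqrt L$, $\kappa>r^2P-L$ and $0<\omega<rP$ with $\mathbb E(\rho g+\kappa)_+^2<\omega^2$. Define
$$D=\{\pi\in[\eta,M]^N:\ \|\pi\|\le\rho\sqrt n,\ b'\pi+\eta\|b\|_1\le\kappa n\}.$$
Take $\eta$ small and $M$ large. With probability tending to one, the vector with coordinates $\hat y_\tau=\min(y_\tau+\eta,M)$ lies in $D$ and satisfies $\mathbf g'\hat y\ge\omega n$.

Apply Lemma A.1 to $-G'$, with radius $\rho$ and all $n$ offsets equal to $-\kappa$. It gives $\pi\ge0$ with $b'\pi\le\kappa n$ and $G\pi/\sqrt n+\kappa\mathbf 1<0$. Hence $A\pi<0$, which implies $\operatorname{val}A<0$. ∎

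## Appendix B. Proof of Theorem III.1

Deleting observations preserves passing. We may therefore assume that $T\sup f/n^\nu\to\alpha=(1\mp\varepsilon)\alpha_c$. In particular, union bounds over observations preserve overwhelming probability.

### Step 1: Standardization and scaling

For $z(d)\ne0$, define
$$B(d)=\frac{\bar w'e^d-1}{\sigma(e^d)}=\frac{\bar w'e^{z}-e^{-h}}{\sigma(e^{z})},$$
where $z=z(d)$ and $h=h(d)$. Condition on the probes and fix $t$. Dividing each column $a_{t\tau}$ by $\sigma(e^{u_t-u_\tau})$ preserves the sign of the value. By (2), the resulting matrix has the form in Lemma A.2, with offsets
$$b_{t\tau}=\sqrt n\,B(u_t-u_\tau).\tag{13}$$
Its centered entries are independent. They are bounded uniformly in the probes, because $w-\bar w$ is a bounded vector in $\mathbf 1^\perp$ and $\Sigma$ is positive definite on that space.

For $h(d)\ge0$, there is a constant $c>0$ such that
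$$B(d)\ge c\big(\|z\|+\sqrt h\big)\ \text{ if }\|d\|\le1,\qquad B(d)\ge c\ \text{ if }\|d\|\ge1.\tag{14}$$
For the first bound, use $\bar w'e^z-e^{-h}\ge c(\|z\|^2+h)$ and $\sigma(e^z)\le C\|z\|$. For the second, Jensen's inequality and compactness give $\bar w'e^d\ge1+c$ on $\{h\ge0,\|d\|=1\}$. Convexity along rays extends this to $\|d\|\ge1$. Moreover, $\sigma(e^d)\le\max_je^{d_j}\le C\bar w'e^d$.

Define the linear map
$$J_nd=\frac{z(d)}{\sqrt n}+\frac{h(d)}n\mathbf 1,\qquad\det J_n=n^{-(m+1)/2}.$$
Taylor expansion gives, uniformly on compact sets where $z\ne0$,
$$\sqrt n\,B(J_nd)\to b(d):=\frac{h(d)+q(d)}{\sigma(d)}.\tag{15}$$
The scaling $(z,h)\mapsto(sz,s^2h)$ shows that $\operatorname{vol}\{h\ge0,\ b\le s\}=\Omega s^{m+1}$. Integrating with respect to Lebesgue measure, and using $\mathbb Eg_+^{m+3}=(m+2)\mathbb Eg_+^{m+1}$, we obtain
$$P^\alpha(r):=\alpha\int_{h\ge0}\mathbb P(rg>b)=\alpha\,\Omega\,r^{m+1}\,\mathbb Eg_+^{m+1},$$
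$$L^\alpha(r):=\alpha\int_{h\ge0}\mathbb E(rg-b)_+^2=\frac{2\alpha\,\Omega\,r^{m+3}\,\mathbb Eg_+^{m+3}}{(m+2)(m+3)}=\frac{r^2P^\alpha(r)}{\nu}.$$
Write $r_*,\omega_*$ for $r_{\theta_*},\omega_{\theta_*}$. Equations (3) and (4) give
$$L^\alpha(r)=\frac\alpha{\alpha_c}\,\omega_*^2\,(r/r_*)^{m+3}.\tag{16}$$

### Step 2: Acceptance below the threshold

Let $\alpha<\alpha_c$. Almost surely, the price indices are distinct and no two probes are proportional. Say that $\tau$ is *later* than $t$ if $h(u_t-u_\tau)>0$. In that case $b_{t\tau}\ge0$.

Let $\varphi$ be continuous, with $0\le\varphi(s)\le Ce^{-s}$ for $s\ge0$. By (14),
$$\mathbb E\Big[\frac1n\sum_{\tau\text{ later}}\varphi(b_{t\tau})\,\Big|\,u_t\Big]\le\frac Tn\Big(\sup f\int_{h\ge0,\ \|d\|\le1}\varphi(\sqrt nB)+Ce^{-c\sqrt n}\Big).$$
Change variables by $J_n$. The new integrand is dominated by $Ce^{-c(\|z\|+\sqrt h)}$, so by (15) the right side tends to $\alpha\int_{h\ge0}\varphi(b)$.

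Given $u_t$, the sum has independent bounded terms with total variance $O(n)$. By Bernstein's inequality, it is within $n^{2/3}$ of its conditional mean w.o.p., for all $t$ simultaneously.

Taking $\varphi(s)=e^{-s}$ gives admissibility. Taking $\varphi(s)=\mathbb E(r_*g-s)_+^2$ gives
$$L_n(r_*)\le(\alpha/\alpha_c)\,\omega_*^2+o(1),$$
uniformly in $t$. By Lemma A.2(a), w.o.p. every observation has positive value against the later ones. Lemma II.1(a) proves part (i).

### Step 3: A failing subset above the threshold

Let $\alpha>\alpha_c$. Choose $f_0<\sup f$ with $\alpha_0:=\alpha f_0/\sup f>\alpha_c$. By lower semicontinuity, $f\ge f_0$ on a ball centered at some point $u_0$. Independently *mark* each observation in this ball with probability $f_0/f(u_t)$. Marked probes then have constant intensity $Tf_0$ on the ball.

By (16), there is $r<r_*$ with $L:=L^{\alpha_0}(r)=\omega_*^2$. Put $P=P^{\alpha_0}(r)=\nu L/r^2$. The identity $\psi_2=\theta\psi_1+\psi_0$ and (3) give $\theta_*=(\nu-1)\omega_*$. Thus $r^2P-L=\theta_*\omega_*$, and
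$$\mathbb E\big(\sqrt Lg+r^2P-L\big)_+^2=\omega_*^2\psi_2(\theta_*)=\frac{\nu^2\omega_*^4}{r_*^2}<\frac{\nu^2\omega_*^4}{r^2}=r^2P^2.$$
So (12) holds.

Identify $d$ with $(z,h)$. By continuity, we can fix $R>1$ so large that (12) still holds when the integrals defining $L$ and $P$ are restricted to
$$W=\{1/R\le\|z\|\le R,\ \ 1/R\le h\le R\}.$$
Put $\gamma=1/(4R^3)$ and $Y=\log^2n$, and define the convex sets
$$Q=\{\gamma\|z\|^2\le h\le Y\},\qquad Q_1=\{\gamma\|z\|^2\le h\le1\}.$$
For large $n$, the set $u_0-J_nQ$ lies in the ball. Write $u_t=u_0-J_nd_t$ with $d_t=(z_t,h_t)$, so that $u_t-u_\tau=J_n(d_\tau-d_t)$.

Let $S$ be the set of marked observations with $d_t\in Q$. It is nonempty w.o.p. We show that, w.o.p., $\operatorname{val}(t,S)<0$ for every $t\in S$.

*Case 1: $h_t\le Y-R$.* Define a map on $W$ by
$$\iota_t(z,h)=\begin{cases}(z,h)&\text{if }2\gamma z_t'z\le h-\gamma\|z\|^2,\\(-z,\ 2\gamma\|z\|^2-h)&\text{otherwise.}\end{cases}$$
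Expanding $\gamma\|z_t\pm z\|^2$ shows that $d_t+\iota_t(W)\subset Q$. The second branch has negative last coordinate, since $2\gamma R^2<1/R$. The two branches therefore have disjoint images, and $\iota_t$ is injective and preserves volume. Since $q$ and $\sigma$ are even in $z$, we also have $b(\iota_td)\le b(d)$.

Retain the marked $\tau$ with $d_\tau-d_t\in\iota_t(W)$. All the sets $\iota_t(W)$ lie in one compact set on which (15) is uniform. Hence, for a deterministic sequence $\eta_n\to0$,
$$b_{t\tau}\le\hat b_\tau:=b\big(\iota_t^{-1}(d_\tau-d_t)\big)+\eta_n.$$
Given $u_t$, the pulled-back points come from independent trials and have constant intensity $(\alpha_0+o(1))n$ on $W$. By Bernstein's inequality, w.o.p. there are $O(n)$ of them. By the same inequality, $L_n(r)$ and $P_n(r)$, computed from $\hat b$, are w.o.p. within $o(1)$ of the restricted integrals, uniformly in $t$.

Lemma A.2(b) shows that the game with offsets $\hat b$ has negative value w.o.p. Lowering offsets and adding columns cannot increase the value. Thus $\operatorname{val}(t,S)<0$.

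*Case 2: $h_t>Y-R$.* The set $(1-\gamma)d_t+\gamma Q_1$ lies in $Q$ and has a fixed positive volume. It therefore contains at least $cn$ marked points $d_\tau$ w.o.p. For each of them, $d=d_\tau-d_t$ satisfies
$$h(d)\le\gamma(1+R-Y),\qquad q(d)\le\tfrac12\|z(d)\|^2\le\tfrac\gamma2\big(1+\sqrt Y\big)^2.$$
Given the probes, (2) now yields, for large $n$,
$$\mathbb Ea^i_{t\tau}=\frac{h(d)+q(d)+o(1)}n\le-\frac{\gamma Y}{3n},\qquad|a^i_{t\tau}|\le C\sqrt{Y/n}.$$
By Hoeffding's inequality, the sum of $a^i_{t\tau}$ over these $\tau$ is nonnegative with probability at most $e^{-cY}$. Since $Y=\log^2n$, w.o.p. the sum is negative for every agent $i$. Again $\operatorname{val}(t,S)<0$.

A union bound over $t$ and Lemma II.1(b) prove part (ii). ∎

## Appendix C. Proof of Theorem IV.1

(i) Group identical probes into blocks, and order the blocks by nonincreasing price index. By (2), $a_{t\tau}=0$ within a block.

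Fix $t$. A later probe proportional to $p_t$ gives a strictly positive column, which may be discarded. The remaining columns have offsets $b_{t\tau}\ge0$ by (13) and (14). There are at most $(1-\varepsilon)n$ of them, so they are admissible and $L_n(r)\le(1-\varepsilon)r^2/2$.

Since $\psi_0(0)=\psi_2(0)=1/2$, we have $\omega_0^2=r_0^2/2$. Apply Lemma A.2(a) with $\theta=0$, take a union bound over $t$, and use Lemma II.1(a).

(ii) We may assume $T=\lceil(1+\varepsilon)n\rceil$. For $\tau\ne t$, the vector $d=u_t-u_\tau$ has $h(d)=0$ and $z(d)\ne0$. Hence $0\le b_{t\tau}\le C\sqrt n\|d\|\to0$ uniformly.

At $r=1$ this gives $L=P=(1+\varepsilon)/2$. Condition (12) becomes $P/2<P^2$, which holds. Apply Lemma A.2(b) to each $t$, and then Lemma II.1(b) to the set of all observations.

(iii) The vectors $X^i=(w^i_\tau-\bar w)_{\tau\le T}$ are i.i.d. in the space $(\mathbf 1^\perp)^T$, which has dimension $k=(m-1)T$. For nonzero $\xi$ in this space, $\xi'X^i$ is a sum of independent centered variables, each bounded by a fixed multiple of its standard deviation. Its kurtosis is therefore uniformly bounded. It follows that $\mathbb P(\xi'X^i<0)\ge c_1$ for a constant $c_1>0$.

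Open half-spaces through the origin have VC dimension $k$. By the $\varepsilon$-net theorem [20], the probability that one of them contains none of $X^1,\dots,X^n$ is at most $2(2en/k)^k2^{-c_1n/2}$ for large $n$. This is exponentially small when $T\le cn$ and $c$ is small enough.

Outside that event, Stiemke's theorem of the alternative gives a strictly positive $\lambda\in\Delta_n$ with $\sum_i\lambda_iw^i_\tau=\bar w$ for every $\tau$. For any probes, (2) and Jensen's inequality give
$$\lambda'a_{t\tau}=\bar w'e^{u_t-u_\tau}-1\ge\bar w'(u_t-u_\tau).$$
Thus $v_t=-\bar w'u_t$ and $\lambda^i_t=\lambda_i/I^i$ solve (1). ∎
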